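\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Event-triggered Decentralized Optimization Without Multipliers or Summable Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a network of agents that minimize a sum of private composite convex functions and broadcast only when their variables have moved by more than a threshold. The $O(1/t)$ theorem of Liu, Li and Shi for this problem needs an optimal Lagrange multiplier and summable thresholds, and its constants grow polynomially with the multiplier and the network size. We modify their algorithm so that every edge adapts its own penalty, and we remove both hypotheses. Given a bound on the norm of a minimizer, the objective exceeds its optimal value by $O(1/t^2)$ for arbitrary thresholds. The disagreement on every edge is $O(\log t/t)$ plus a multiple of the average threshold, and the network and the objectives enter this estimate only inside the logarithm. On the same class, no tuning of the original algorithm brings both errors below order $t^{-2/3}$. When a multiplier exists, the rate $O(1/t)$ is recovered for thresholds of order $1/t$, even if no bound on the minimizer is known. Finally, we prove that the edgewise rate $\log t/t$ is optimal up to a factor $\log\log t$ among deterministic anonymous methods on networks of polynomial size.
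\end{abstract}

\section{Introduction}
In decentralized optimization, a group of agents minimizes the sum of their private objectives by exchanging messages with their neighbors. The composite case, in which each objective has a smooth part and a private nonsmooth part, covers both regularized estimation and coordination under private constraints.

Most methods for this case treat agreement as a linear constraint and apply a primal-dual scheme \cite{pgextra,aybat,xu}. The resulting rate is $O(1/t)$. The contribution of the smooth part can be accelerated \cite{clo}, but the rate itself is optimal for first-order methods \cite{ouyangxu,scaman}. Recent work removes the need to know smoothness constants or operator norms \cite{lanli,cks,sgw}. These guarantees are stated in terms of a saddle point or a bound on the dual variable, and they grow polynomially with its size. An optimal multiplier can be very large when private constraint sets have a thin intersection, and it may not exist when they only touch.

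Less is known in that situation. Malitsky \cite{malitsky} showed that the primal-dual hybrid gradient method has infeasibility $o(t^{-1/2})$ without strong duality. Necoara, Patrascu and Glineur \cite{npg} obtained the rate $O(t^{-2/3})$ with a tuned penalty method. Level-set methods \cite{aravkin,dll} avoid multipliers at the cost of a logarithmic factor, but they search over the global optimal value and solve subproblems that would couple all agents. Sherman's area convexity \cite{sherman,jt} controls the largest constraint violation at a similar cost. It was developed for bilinear box-simplex games and normalizes the dual variable globally.

A separate line of work saves communication by letting an agent stay silent until its variable has moved by more than a threshold \cite{coca,cola,lls}. The closest paper to ours is that of Liu, Li and Shi \cite{lls}. They combined this rule with the linearized augmented Lagrangian method (LALM) of \cite{xu}. Their main theorem gives the ergodic rate $O(1/t)$ for composite objectives, provided that a KKT point exists and that the thresholds are non-increasing and summable. \emph{This leaves two questions. 1) Can a fully decentralized method keep essentially this rate with no multiplier and no summability condition? 2) Can it do so on every single edge, with constants that are essentially independent of the network?}

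We answer both positively. Our algorithm uses the same messages and the same triggering rule as \cite{lls}, and it has the following properties.
1) With a known bound on a minimizer, it has objective excess $O(1/t^2)$ and edgewise disagreement $O(\log t/t)$, plus a term proportional to the average threshold. Every vanishing threshold sequence therefore gives exact convergence.
2) When a multiplier exists, it can be run so that both errors are $O(1/t)$. The disagreement then depends only logarithmically on the multiplier and on the number of edges.
3) It retains the rate $O(1/t)$ under the hypotheses of \cite{lls} when no bound on a minimizer is available.
We also prove lower bounds. The algorithm of \cite{lls} cannot have the first property, and the logarithm in that property cannot be removed uniformly over networks by any deterministic distributed method. To our knowledge, these are the first nearly $O(1/t)$ guarantees for decentralized composite optimization that need neither a multiplier nor any global aggregation, even with periodic communication.

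Throughout, $\norm{\cdot}$ is the Euclidean norm, $\log$ is the natural logarithm, $(a)_+=\max\{a,0\}$, and $\mathrm{prox}_g(v)=\arg\min_x\{g(x)+\frac12\norm{x-v}^2\}$. For $\tau\ge0$, the shrinkage operator is $S_\tau(u)=(1-\tau/\norm{u})_+u$, with $S_\tau(0)=0$.

\section{Problem Statement and Preliminaries}
\subsection{Problem statement}
A group of $n\ge2$ agents has to solve
\begin{equation}\label{problem}
F^*=\min_{\theta\in\R^m}\sum_{i=1}^nF_i(\theta),\qquad F_i=f_i+g_i,
\end{equation}
where $F_i$ is known only to agent $i$. The agents are the vertices of a simple undirected graph with edge set $\cE$, Laplacian $\cL$ and neighbor sets $\cN_i$. They share a clock.

\begin{assumption}\label{a:graph}
The graph is connected and does not change over time.
\end{assumption}
\begin{assumption}\label{a:obj}
Each $f_i:\R^m\to\R$ is convex with an $l_i$-Lipschitz gradient, where $l_i\ge0$. Each $g_i:\R^m\to\R\cup\{+\infty\}$ is proper, closed and convex. Problem \eqref{problem} has a minimizer $\theta^*$, and $F^*$ is finite.
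\end{assumption}

We write $L=\sum_il_i$ and fix a number $r>0$ with $\norm{\theta^*}\le r$. All agents start from the origin; any other common starting point is handled by translation.

\subsection{Consensus formulation and multipliers}
For $x=(x_1,\dots,x_n)$, define
\[
F(x)=\sum_{i=1}^nF_i(x_i),\qquad \delta(x)=\max_{(i,j)\in\cE}\norm{x_i-x_j}.
\]
Problem \eqref{problem} amounts to minimizing $F$ subject to $\delta(x)=0$. The consensus error used in \cite{lls} is $\norm{(\sqrt{\cL}\otimes I_m)x}$, which is at most $\sqrt{|\cE|}\,\delta(x)$.

Two quantities measure how much the agents can gain by disagreeing:
\[
\Delta=F^*-\sum_{i=1}^n\min_{\norm{\theta}\le3r}F_i(\theta),\qquad
Y=\inf\big\{Y'\ge0:\ F(x)\ge F^*-Y'\delta(x)\ \text{for all }x\big\}.
\]
The number $\Delta$ is always finite and nonnegative. If the constraint $(\sqrt{\cL}\otimes I_m)x=0$ has a KKT multiplier $y^*$, as in \cite{lls}, then convexity gives $Y\le\sqrt{|\cE|}\,\norm{y^*}$. In general $Y$ may be infinite. An example is $F_1(\theta)=-\sqrt\theta$ on $[0,\infty)$, with $F_2$ the indicator function of $(-\infty,0]$.

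\section{Algorithm Development}
We first describe the algorithm and then explain how it differs from that of \cite{lls}.

\subsection{An event-triggered algorithm with edgewise penalties}
Agent $i$ holds a primal variable $x_{i,k}$, and its neighbors know the last broadcast value $\tilde x_{i,k}$. Given arbitrary thresholds $E_{i,k}\ge0$, we use the triggering rule of \cite{lls}:
\begin{equation}\label{trigger}
\tilde x_{i,k}=\begin{cases}x_{i,k}\ \text{(broadcast)},&\text{if }\norm{x_{i,k}-\tilde x_{i,k-1}}>E_{i,k},\\ \tilde x_{i,k-1},&\text{otherwise.}\end{cases}
\end{equation}
Each agent knows the threshold schedules of its neighbors. We put $E_{i,0}=0$ and $E_k=\max_iE_{i,k}$. For an edge $e=(i,j)$, let
\[
d_{e,k}=x_{i,k}-x_{j,k},\qquad \tilde d_{e,k}=\tilde x_{i,k}-\tilde x_{j,k},\qquad \tau_{e,k}=E_{i,k}+E_{j,k}.
\]
Then $\norm{\tilde d_{e,k}-d_{e,k}}\le\tau_{e,k}\le2E_k$.

The algorithm has two common parameters. The first is a penalty floor $\beta_k=\beta k^q$, with $\beta>0$ and $q\in\{0,1\}$. The second is a radius function $\rho$.

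\begin{assumption}\label{a:rho}
The function $\rho:[1,\infty)\to(0,\infty)$ is continuous and non-decreasing, and $\rho(\sigma)\ge3r$ for some $\sigma\ge1$.
\end{assumption}

If $r$ is known, one takes $\rho\equiv3r$ and $\sigma=1$. Otherwise one takes an unbounded $\rho$. The algorithm does not use $\sigma$.

Each edge carries a penalty $b_{e,k}$, a dual variable $y_{e,k}$ and a predicted dual variable $p_{e,k}$:
\begin{align}
b_{e,k}&=\min\big\{b\ge\max\{b_{e,k-1},\beta_k\}:\ \norm{y_{e,k-1}}\le b\,\rho(b/\beta_k)\big\},\label{b}\\
p_{e,k}&=S_{b_{e,k-1}\tau_{e,k-1}}\big(y_{e,k-1}+b_{e,k-1}\tilde d_{e,k-1}\big),\label{p}\\
y_{e,k}&=S_{b_{e,k}\tau_{e,k}+2b_{e,k-1}\tau_{e,k-1}}\big(y_{e,k-1}+b_{e,k}\tilde d_{e,k}\big).\label{y}
\end{align}
For $\rho\equiv3r$, rule \eqref{b} reads $b_{e,k}=\max\{b_{e,k-1},\beta_k,\norm{y_{e,k-1}}/(3r)\}$. Both endpoints compute \eqref{b}--\eqref{y} from broadcast values, so these updates need no communication. Reversing an edge preserves $b$ and changes the signs of $d$, $p$ and $y$. Sums over $e$ count each edge once.

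Agent $i$ evaluates one gradient per iteration and forms the trial points
\begin{equation}\label{x}
x_{i,k}(\eta)=\mathrm{prox}_{\frac k\eta g_i}\Big(\frac1\eta\Big(\eta_{i,k-1}x_{i,k-1}-k\nabla f_i(w_{i,k})-\sum_{j\in\cN_i}p_{(i,j),k}\Big)\Big),\qquad
w_{i,k}=\frac{(k-1)\hat x_{i,k-1}+2x_{i,k-1}}{k+1}.
\end{equation}
Algorithm \ref{alg} puts these steps together. Its output is $\hat x_t=A_t^{-1}\sum_{k=1}^tkx_k$, where $A_t=t(t+1)/2$.

\begin{algorithm}
\caption{Event-triggered optimization with edgewise penalties (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_{i,0}=\tilde x_{i,0}=\hat x_{i,0}=0$ and $\eta_{i,0}=2l_i$. Set $b_{e,0}=0$ and $y_{e,0}=0$ for all edges $e\ni i$.
\FOR{$k=1,2,\dots$}
\STATE Compute $b_{e,k}$ and $p_{e,k}$ for all $e\ni i$ by \eqref{b} and \eqref{p}.
\STATE Set $\eta=\eta_{i,k-1}+2\sum_{e\ni i}(b_{e,k}-b_{e,k-1})$.
\STATE While $\norm{x_{i,k}(\eta)}>\rho(\eta/\beta_k)$, double $\eta$.
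\STATE Set $\eta_{i,k}=\eta$, $x_{i,k}=x_{i,k}(\eta)$ and $\hat x_{i,k}=\big((k-1)\hat x_{i,k-1}+2x_{i,k}\big)/(k+1)$.
\STATE Broadcast according to \eqref{trigger}.
\STATE Compute $y_{e,k}$ for all $e\ni i$ by \eqref{y}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Connection with the event-triggered LALM \cite{lls}}
The iteration of \cite{lls} is
\begin{equation}\label{lalm}
\begin{split}
x_{i,k+1}&=\mathrm{prox}_{g_i/\eta_i}\Big(x_{i,k}-\frac1{\eta_i}\Big(\nabla f_i(x_{i,k})+z_{i,k}+\beta\sum_{j\in\cN_i}\tilde d_{(i,j),k}\Big)\Big),\\
z_{i,k+1}&=z_{i,k}+\beta\sum_{j\in\cN_i}\tilde d_{(i,j),k+1}.
\end{split}
\end{equation}
Its dual variable $z_i$ corresponds to our $\sum_{j\in\cN_i}y_{(i,j)}$. Apart from the acceleration weights $k$, there are two changes.

First, the penalty of an edge follows the running maximum of its dual norm. Raising the penalty by one unit adds $2r^2$ to the primal part of the error bound. Since the increase happens only when $\norm{y_e}\ge3rb_e$, it also subtracts at least $9r^2/2$ through the dual part. The penalties can therefore grow as far as the problem requires at no cost in the objective. The doubling in Step 5 is paid for in the same way.

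Second, the dual updates have a dead zone as wide as the uncertainty caused by triggering. This removes the triggering errors from the energy inequality altogether, so they never have to be summed.

\begin{remark}
Several ingredients come from earlier work. The weights $k$ and the points $w_{i,k}$ are the usual acceleration device \cite{clo}. Centering each increase of $\eta_i$ at the starting point comes from dual averaging \cite{nesterov,fang}. Penalties that dominate the multipliers appear in augmented Lagrangian methods \cite{luzhang}, and stepsizes driven by a running maximum of the iterates appear in \cite{dog}. Proximal weights proportional to local dual weights are the idea behind area convexity \cite{sherman}. Dead zones are classical in adaptive control \cite{pn}. Our contribution is their combination into a local rule and the estimates in Lemmas \ref{l:edge}--\ref{l:cons}.
\end{remark}

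\section{Main Results}
Let $\bar E_t=A_t^{-1}\sum_{k=1}^tkE_k$ be the weighted average threshold. It tends to zero whenever $E_k$ does, and $E_k\le c/k$ implies $\bar E_t\le2c/(t+1)$.

\subsection{Convergence rate with a known bound on a minimizer}
\begin{theorem}\label{t:main}
Let Assumptions \ref{a:graph} and \ref{a:obj} hold. Run Algorithm \ref{alg} with $\rho\equiv3r$, any $\beta>0$, any $q\in\{0,1\}$ and arbitrary thresholds. Put
\[
K=\frac L\beta+4|\cE|,\qquad \Lambda_t=K+\frac{t^2\Delta}{\beta r^2}.
\]
(a) For every $t\ge1$ and every edge $(i,j)$,
\begin{align}
F(\hat x_t)-F^*&\le\frac{2r^2\big(L+4|\cE|\beta_{t+1}\big)}{t(t+1)},\label{obj}\\
\delta(\hat x_t)&\le\frac{r\,(30+18\log\Lambda_t)}{t+1}+12\bar E_t,\label{cons}\\
\sum_{k=1}^t\norm{\hat x_{i,k}-\hat x_{j,k}}&\le r\big(30\log(t+1)+18\log\Lambda_t\big)+24\sum_{k=1}^tE_k.\label{cum}
\end{align}
Up to time $t$, each agent uses $t$ gradients and at most $t+\log_2(2(t+1)\Lambda_t)$ proximal steps.

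(b) If $E_k\to0$, then $F(\hat x_t)\to F^*$. Moreover, every cluster point of $\hat x_t$ has the form $(\theta,\dots,\theta)$, where $\theta$ solves \eqref{problem}.

(c) Suppose that $Y<\infty$, $q=1$ and $E_k\le c/k$ for all $k\ge1$. Then (a) also holds with $\Lambda_t$ replaced by the constant
\[
\Lambda=2K+13\mu^2+(12+10c/r)\mu,\qquad \mu=\frac{Y}{\beta r}.
\]
In particular,
\[
\delta(\hat x_t)\le\frac{r(30+18\log\Lambda)+24c}{t+1},\qquad
-Y\delta(\hat x_t)\le F(\hat x_t)-F^*\le\frac{2Lr^2}{t(t+1)}+\frac{8|\cE|\beta r^2}{t}.
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

We make three comments on Theorem \ref{t:main}.

\emph{1) Comparison with \cite{lls}:}
With $q=0$ and $E_k=O(1/k)$, part (a) gives objective excess $O(1/t^2)$ and disagreement $O(\log t/t)$ without any multiplier. By \eqref{cum}, the cumulative disagreement on an edge is $O(\log t)$, as it would be for a sequence of order $1/t$. We claim no rate for the undershoot $F^*-F(\hat x_t)$ when $Y=\infty$.

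A non-increasing summable sequence satisfies $E_k\le c/k$ with $c=\sum_kE_k$, so part (c) covers all thresholds allowed in \cite{lls}. The consensus bound in \cite[Theorem 1]{lls} grows at least linearly with the multiplier, and the objective bound grows quadratically. Here they grow like $\log Y$ and $Y\log Y$.

\emph{2) Choices of $\beta$ and $E_k$:}
The parameter $\beta$ enters \eqref{cons} only inside the logarithm, so it can be taken very small. If $\beta$ is proportional to $1/|\cE|$, then \eqref{obj} does not depend on the graph, and \eqref{cons} depends on it only through $\log|\cE|$. No eigenvalue of $\cL$ appears in the algorithm or in part (a).

Some threshold term in \eqref{cons} is unavoidable. Take two agents with constant threshold $E\le r$, let $F_2=0$, and let $F_1$ be the indicator function of either $\{E\}$ or $\{-E\}$. Agent 1 never broadcasts, so the disagreement is at least $E$ in one of the two cases.

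\emph{3) Communication needed for a given accuracy:}
Fix tolerances $\varepsilon>0$ and $0<\delta_0\le r$. Take $q=0$, $\beta=\varepsilon/(|\cE|r^2)$ and the constant threshold $\delta_0/24$. Then $F(\hat x_t)-F^*\le\varepsilon$ and $\delta(\hat x_t)\le\delta_0$ after
\[
t=O\bigg(r\sqrt{\frac L\varepsilon}+\frac r{\delta_0}\log\Big(\frac{r|\cE|}{\delta_0}\Big(2+\frac{Lr^2+\Delta}{\varepsilon}\Big)\Big)\bigg)
\]
iterations, and each agent broadcasts at most that many times. This bound does not assert a saving over running Algorithm \ref{alg} with zero thresholds.

\subsection{Convergence rate without a known bound on a minimizer}
The algorithm of \cite{lls} does not use $r$. The next result shows that ours does not need it either.

\begin{theorem}\label{t:free}
Let Assumptions \ref{a:graph} and \ref{a:obj} hold. Run Algorithm \ref{alg} with $q=1$, any $\beta>0$, and any positive, continuous, non-decreasing and unbounded $\rho$ with $\rho(s)=O(s^{1/3})$. For arbitrary thresholds,
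\[
F(\hat x_t)-F^*\le O(1/t),\qquad \delta(\hat x_t)\le O\Big(\frac{\rho(t^2)\log t}{t}\Big)+12\bar E_t.
\]
If also $Y<\infty$ and $E_k=O(1/k)$, then $|F(\hat x_t)-F^*|=O(1/t)$ and $\delta(\hat x_t)=O(1/t)$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The last assertion gives the rates of \cite[Theorem 1]{lls} under weaker hypotheses. The factor $\rho(t^2)$ can be made to grow arbitrarily slowly, at the price of constants that depend on the number $\sigma$ in Assumption \ref{a:rho}.

\section{Worst-Case Studies}
Let $\mathcal P_t$ be the class of instances, in any dimension, that satisfy Assumptions \ref{a:graph} and \ref{a:obj} with $f_i=0$, $r=1$, $\Delta\le1$ and $|\cE|\le t^2$. With $q=0$, $\beta=t^{-2}$ and $E_k\le1/k$, Theorem \ref{t:main} gives
\begin{equation}\label{upper}
F(\hat x_t)-F^*\le8/t^2,\qquad \delta(\hat x_t)=O(\log t/t)\qquad\text{uniformly on }\mathcal P_t.
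\end{equation}
We compare this guarantee with what other methods can achieve.

\subsection{Case I: The event-triggered LALM}
The improvement cannot be obtained by a sharper analysis of \eqref{lalm}.

\begin{proposition}\label{p:lalm}
Let $n=2$ and $m=1$. Fix $t\ge1$, arbitrary thresholds, and parameters $\eta_1,\eta_2>\beta>0$, all of which may depend on $t$. There is an instance in $\mathcal P_t$ on which the average $\bar x_t=\frac1t\sum_{k=1}^tx_k$ of the iteration \eqref{lalm}, started from zero, satisfies
\[
\max\{F(\bar x_t)-F^*,\ \delta(\bar x_t)\}\ge\tfrac14(t+1)^{-2/3}.
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}
The inequalities $\eta_i>\beta$ follow from the stepsize condition of \cite{lls}.

\subsection{Case II: Arbitrary distributed methods}
A deterministic method is called \emph{$t$-local} if the output of each agent is determined by the graph, the identity of the agent, and the objectives within distance $t$ of it. This includes every deterministic method with $t$ communication rounds, whatever its message size and local computation.

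Define the \emph{view} of agent $i$ recursively. The view $V_0(i)$ consists of $F_i$ and $|\cN_i|$. The view $V_{k+1}(i)$ consists of $V_k(i)$ and the multiset of the views $V_k(j)$, $j\in\cN_i$. A $t$-local method is \emph{anonymous} if all agents obtain their output by applying one and the same function to $V_t(i)$; cf.\ \cite{angluin}. That function may depend on the graph. With common thresholds, Algorithm \ref{alg} is anonymous, because each edge variable is a function of the broadcast histories of the two endpoints.

\begin{theorem}\label{t:lower}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $t$. Suppose that the output $x$ of a $t$-local method satisfies $F(x)-F^*\le1/3$ on every instance in $\mathcal P_t$.

(a) On some instance in $\mathcal P_t$, we have $\delta(x)\ge c_0\sqrt{\log t}/t$.

(b) If the method is anonymous, then on some instance in $\mathcal P_t$ with $m=1$,
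\[
\delta(x)\ge\frac{c_0\log t}{t\log\log t}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Thus no such method has an edgewise rate $O(1/t)$ that is uniform over networks, and the disagreement in \eqref{upper} is within a factor $O(\log\log t)$ of the best anonymous method. The graphs for part (b) are a version of the cluster trees that Kuhn, Moscibroda and Wattenhofer \cite{kmw} introduced for vertex cover.

\section{Conclusion}
We have shown that event-triggered decentralized composite optimization admits a nearly $O(1/t)$ rate on every edge, without Lagrange multipliers and without summable thresholds. The network and the size of the objectives affect the disagreement only logarithmically. Two questions remain. One is to close the gaps between \eqref{upper} and Theorem \ref{t:lower}. The other is whether the logarithm can be removed on a fixed graph when no multiplier exists; our lower bounds use graphs that grow with $t$ and do not decide this.

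\appendices
\section{}
We prove five lemmas under Assumptions \ref{a:graph}--\ref{a:rho} and then deduce Theorems \ref{t:main} and \ref{t:free}. An edge or agent index is dropped when it is fixed.

\begin{lemma}\label{l:shrink}
We have $\norm{u-S_\tau(u)}\le\tau$. If $\norm{u-v}\le\tau$, then $\ip{S_\tau(u)}{v}\ge\norm{S_\tau(u)}^2$, and hence $\norm{S_\tau(u)}\le\norm v$.
\end{lemma}
\begin{proof}
The first claim is immediate. For $s=S_\tau(u)$ we have $\ip su=\norm s^2+\tau\norm s$ and $\ip s{v-u}\ge-\tau\norm s$. Adding these gives the second claim, and the Cauchy--Schwarz inequality gives the third.
\end{proof}

\begin{lemma}\label{l:double}
Step 5 terminates. If it doubles $\eta$ at least once, then $\norm{x_{i,k}}\ge\frac12\rho\big(\eta_{i,k}/(2\beta_k)\big)$.
\end{lemma}
\begin{proof}
The trial point $x(\eta)$ minimizes $h(x)+\frac\eta2\norm x^2$, where $h$ is $kg_i$ plus a linear function that does not depend on $\eta$. There is a constant $C$ with $h(x)\ge-C(1+\norm x)$. Comparing with $\theta^*$ gives
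\[
\tfrac\eta2\norm{x(\eta)}^2-C(1+\norm{x(\eta)})\le h(\theta^*)+\tfrac\eta2r^2 .
\]
Hence $\limsup_{\eta\to\infty}\norm{x(\eta)}\le r$, and the loop stops by Assumption \ref{a:rho}.

Let $x=x(\eta)$ and $x'=x(\eta/2)$. Then $-\eta x\in\partial h(x)$ and $-\frac\eta2x'\in\partial h(x')$, so monotonicity gives $\ip{x'-2x}{x-x'}\ge0$. By the Cauchy--Schwarz inequality, $(\norm{x'}-\norm x)(\norm{x'}-2\norm x)\le0$. Therefore $\norm x\ge\norm{x'}/2$. Apply this to the accepted trial point and the last rejected one.
\end{proof}

The next lemma concerns the true differences $d_k$. It contains no triggering error.

\begin{lemma}\label{l:edge}
For every edge and every $k\ge1$,
\[
\ip{p_k}{d_k}\ge\frac{\norm{y_k}^2-\norm{y_{k-1}}^2}{2b_k}-\frac{b_{k-1}}2\norm{d_k-d_{k-1}}^2-\frac{b_k-b_{k-1}}2\norm{d_k}^2 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:shrink} to \eqref{p} with $v=y_{k-1}+b_{k-1}d_{k-1}$. This gives
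\begin{equation}\label{e1}
\ip{p_k}{b_{k-1}d_{k-1}}\ge\norm{p_k}^2-\ip{p_k}{y_{k-1}}\ge\tfrac12\big(\norm{p_k}^2-\norm{y_{k-1}}^2\big).
\end{equation}
Let $\xi=b_kd_k-b_{k-1}d_{k-1}$. The vector
\[
(y_{k-1}+b_k\tilde d_k)-(p_k+\xi)=b_k(\tilde d_k-d_k)+(y_{k-1}+b_{k-1}\tilde d_{k-1}-p_k)+b_{k-1}(d_{k-1}-\tilde d_{k-1})
\]
has norm at most $b_k\tau_k+2b_{k-1}\tau_{k-1}$. Lemma \ref{l:shrink} applied to \eqref{y} therefore gives $\norm{y_k}\le\norm{p_k+\xi}$, that is,
\begin{equation}\label{e2}
\ip{p_k}\xi\ge\tfrac12\big(\norm{y_k}^2-\norm{p_k}^2-\norm\xi^2\big).
\end{equation}
Since $\xi=b_{k-1}(d_k-d_{k-1})+(b_k-b_{k-1})d_k$, convexity of the squared norm yields
\[
\norm\xi^2/b_k\le b_{k-1}\norm{d_k-d_{k-1}}^2+(b_k-b_{k-1})\norm{d_k}^2.
\]
Adding \eqref{e1} and \eqref{e2} and dividing by $b_k$ proves the claim.
\end{proof}

Let $\nu_{i,k}=\eta_{i,k}-2l_i-2\sum_{e\ni i}b_{e,k}$. This sequence starts at zero, is non-decreasing, and increases only when Step 5 doubles $\eta$. Define
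\[
W_t=\frac L2+\sum_eb_{e,t+1}+\frac14\sum_i\nu_{i,t},\qquad B_t=\frac L2+2\sigma|\cE|\beta_{t+1}.
\]
Note that $\sum_i\eta_{i,t}\le4W_t$.

\begin{lemma}\label{l:energy}
For every $t\ge1$,
\begin{equation}\label{energy}
A_t\big(F(\hat x_t)-F^*\big)+\tfrac52r^2(W_t-B_t)_+\le2r^2B_t .
\end{equation}
\end{lemma}
\begin{proof}
Fix an agent $i$. Let $z_k=\sum_{j\in\cN_i}p_{(i,j),k}$ and
\[
\phi_k(x)=f_i(w_k)+\ip{\nabla f_i(w_k)}{x-w_k}+g_i(x)\le F_i(x).
\]
We have $A_k\hat x_k=A_{k-1}\hat x_{k-1}+kx_k$ and $\hat x_k-w_k=\frac2{k+1}(x_k-x_{k-1})$. Smoothness of $f_i$ and convexity of $\phi_k$ give
\begin{equation}\label{n1}
A_kF_i(\hat x_k)\le A_{k-1}F_i(\hat x_{k-1})+k\phi_k(x_k)+l_i\norm{x_k-x_{k-1}}^2,
\end{equation}
where the first term on the right is absent for $k=1$. By \eqref{x}, the point $x_k$ minimizes the $\eta_k$-strongly convex function
\[
k\phi_k(x)+\ip{z_k}x+\tfrac{\eta_{k-1}}2\norm{x-x_{k-1}}^2+\tfrac{\eta_k-\eta_{k-1}}2\norm x^2 .
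\]
Comparing its values at $x_k$ and $\theta^*$, we obtain
\begin{equation}\label{n2}
\begin{split}
&k\big(\phi_k(x_k)-F_i(\theta^*)\big)+\ip{z_k}{x_k-\theta^*}+\tfrac{\eta_{k-1}}2\norm{x_k-x_{k-1}}^2+\tfrac{\eta_k-\eta_{k-1}}2\norm{x_k}^2\\
&\qquad\le\tfrac{\eta_{k-1}}2\norm{x_{k-1}-\theta^*}^2-\tfrac{\eta_k}2\norm{x_k-\theta^*}^2+\tfrac{\eta_k-\eta_{k-1}}2r^2 .
\end{split}
\end{equation}
Combine \eqref{n1} with \eqref{n2}, and sum over $k\le t$ and over the agents. The right-hand sides of \eqref{n2} sum to at most $\frac{r^2}2\sum_i\eta_{i,t}\le2r^2W_t$. Antisymmetry of $p$ gives $\sum_i\ip{z_{i,k}}{x_{i,k}-\theta^*}=\sum_e\ip{p_{e,k}}{d_{e,k}}$, which we bound from below by Lemma \ref{l:edge}.

For $e=(i,j)$, the two terms subtracted in that lemma total at most
\[
\sum_{a\in\{i,j\}}\Big(b_{e,k-1}\norm{x_{a,k}-x_{a,k-1}}^2+(b_{e,k}-b_{e,k-1})\norm{x_{a,k}}^2\Big).
\]
They are absorbed by the quadratic terms on the left of \eqref{n2}, because
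\[
\frac{\eta_{i,k-1}}2-l_i\ge\sum_{e\ni i}b_{e,k-1},\qquad
\frac{\eta_{i,k}-\eta_{i,k-1}}2=\sum_{e\ni i}(b_{e,k}-b_{e,k-1})+\frac{\nu_{i,k}-\nu_{i,k-1}}2 .
\]
We arrive at
\begin{equation}\label{n3}
A_t\big(F(\hat x_t)-F^*\big)\le2r^2W_t-\frac12\sum_eG_e-\frac12\sum_iH_i,
\end{equation}
where
\[
G_e=\sum_{k=1}^t\frac{\norm{y_{e,k}}^2-\norm{y_{e,k-1}}^2}{b_{e,k}},\qquad H_i=\sum_{k=1}^t(\nu_{i,k}-\nu_{i,k-1})\norm{x_{i,k}}^2 .
\]

It remains to bound $G_e$ and $H_i$ from below. Since $y_0=0$, summation by parts gives $G_e\ge\sum_{k=1}^t\norm{y_k}^2(1/b_k-1/b_{k+1})$, and all terms of this sum are nonnegative. Consider an index $k\le t$ with $b_{k+1}>\max\{b_k,\sigma\beta_{t+1}\}$. Minimality in \eqref{b} and continuity of $\rho$ force
\[
\norm{y_k}=b_{k+1}\rho(b_{k+1}/\beta_{k+1})\ge3rb_{k+1}.
\]
The $k$th term is then at least $9r^2(b_{k+1}-b_k)$. As $b_1=\beta\le\sigma\beta_{t+1}$, it follows that
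\[
G_e\ge9r^2(b_{e,t+1}-\sigma\beta_{t+1})_+ .
\]
Similarly, consider an index $k\le t$ with $\nu_k>\max\{\nu_{k-1},2\sigma\beta_{t+1}\}$. A doubling occurred at time $k$, and $\eta_k/(2\beta_k)\ge\sigma$. Lemma \ref{l:double} gives $\norm{x_k}\ge3r/2$. Hence
\[
H_i\ge\tfrac94r^2(\nu_{i,t}-2\sigma\beta_{t+1})_+ .
\]
Because $n/2\le|\cE|$, these estimates give $\sum_eG_e+\sum_iH_i\ge9r^2(W_t-B_t)_+$. Substituting this and $W_t\le B_t+(W_t-B_t)_+$ into \eqref{n3} proves \eqref{energy}.
\end{proof}

Define $\Gamma_t=\max_{1\le k\le t}W_k/\beta_{k+1}\ge1$ and $\rho_t=\rho(8\Gamma_t)$. For $1\le k\le t$ we have $b_{e,k+1}\le\Gamma_t\beta_{k+1}$ and $\eta_{i,k}\le4\Gamma_t\beta_{k+1}\le8\Gamma_t\beta_k$. Rule \eqref{b} and Step 5 therefore give
\begin{equation}\label{bounded}
\norm{y_{e,k}}\le\rho_tb_{e,k+1},\qquad \norm{x_{i,k}}\le\rho_t,\qquad\norm{\hat x_{i,k}}\le\rho_t\qquad(0\le k\le t).
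\end{equation}

\begin{lemma}\label{l:cons}
For every edge $e=(i,j)$ and every $t\ge1$,
\begin{equation}\label{c1}
A_t\norm{\hat x_{i,t}-\hat x_{j,t}}\le2t\rho_t+3\rho_t\sum_{k=1}^tk\log\frac{b_{e,k+1}}{b_{e,k}}+12\sum_{k=1}^tkE_k .
\end{equation}
Consequently,
\begin{equation}\label{c2}
\delta(\hat x_t)\le\frac{\rho_t(10+6\log\Gamma_t)}{t+1}+12\bar E_t .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{y} and Lemma \ref{l:shrink}, $d_k=(y_k-y_{k-1})/b_k+\epsilon_k$, where $\norm{\epsilon_k}\le2\tau_k+2\tau_{k-1}\le4(E_k+E_{k-1})$. With $u_k=y_k/b_{k+1}$, this reads
\[
d_k=u_k-u_{k-1}+\Big(1-\frac{b_k}{b_{k+1}}\Big)\frac{y_k}{b_k}+\epsilon_k .
\]
Multiply by $k$ and sum over $k\le t$. The left-hand side becomes $A_t(\hat x_{i,t}-\hat x_{j,t})$. By \eqref{bounded}, the sum $\sum_kk(u_k-u_{k-1})=tu_t-\sum_{k<t}u_k$ has norm at most $2t\rho_t$. Lemma \ref{l:shrink} and \eqref{bounded} give $\norm{y_k}\le\norm{y_{k-1}+b_kd_k}\le3\rho_tb_k$, and $0\le1-b_k/b_{k+1}\le\log(b_{k+1}/b_k)$. Finally, $E_0=0$ gives $\sum_kk\norm{\epsilon_k}\le12\sum_kkE_k$. This proves \eqref{c1}.

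Next, $b_{t+1}/b_k\le\Gamma_t\beta_{t+1}/\beta_k\le\Gamma_t(t+1)/k$, and $(t+1)^t/t!=\prod_{k=1}^t(1+1/k)^k\le\exp(t)$. Hence
\[
\sum_{k=1}^tk\log\frac{b_{k+1}}{b_k}=\sum_{k=1}^t\log\frac{b_{t+1}}{b_k}\le t(1+\log\Gamma_t).
\]
Dividing \eqref{c1} by $A_t$ gives \eqref{c2}.
\end{proof}

Both theorems now reduce to a bound on $\Gamma_t$. By \eqref{energy}, $W_k\le2B_k+\frac{2A_k}{5r^2}(F^*-F(\hat x_k))$. Writing $K_\sigma=L/\beta+4\sigma|\cE|$, we get
\begin{equation}\label{g1}
\Gamma_t\le K_\sigma+\max_{1\le k\le t}\frac{k(k+1)\big(F^*-F(\hat x_k)\big)}{5r^2\beta_{k+1}} .
\end{equation}
Suppose in addition that $Y<\infty$, $q=1$ and $E_k\le c/k$. Then $F^*-F(\hat x_k)\le Y\delta(\hat x_k)$. Since $\Gamma_k$ and $\rho_k$ are non-decreasing, \eqref{c2} and \eqref{g1} give
\begin{equation}\label{g2}
\Gamma_t\le K_\sigma+\frac Y{5\beta r^2}\big(\rho_t(10+6\log\Gamma_t)+24c\big).
\end{equation}

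\begin{proof}[Proof of Theorem \ref{t:main}]
Here $\sigma=1$, $K_\sigma=K$ and $\rho_t=3r$.

(a) Inequality \eqref{obj} follows from \eqref{energy}. By \eqref{bounded}, $F^*-F(\hat x_k)\le\Delta$, so \eqref{g1} gives $\Gamma_t\le\Lambda_t$. Now \eqref{cons} follows from \eqref{c2}.

For \eqref{cum}, write \eqref{c1} at time $s$, divide by $A_s$, and sum over $s\le t$. Since $\sum_{s\ge k}1/A_s=2/k$, the result is at most
\[
12r\log(t+1)+18r\log\frac{b_{e,t+1}}{b_{e,1}}+24\sum_{k=1}^tE_k,
\]
and $b_{e,t+1}/b_{e,1}\le(t+1)\Gamma_t$.

The first trial value of $\eta$ is at least $2\beta$, the value never decreases, and $\eta_{i,t}\le4\beta(t+1)\Gamma_t$. So each agent performs at most $\log_2(2(t+1)\Gamma_t)$ doublings.

(b) The sequence $\hat x_t$ is bounded, $\delta(\hat x_t)\to0$, and $\limsup_tF(\hat x_t)\le F^*$. By connectivity, every cluster point is a consensus vector, so its objective value is at least $F^*$. Lower semicontinuity of $F$ gives both assertions.

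(c) Inequality \eqref{g2} reads $\Gamma_t\le K+\mu(6+3.6\log\Gamma_t+4.8c/r)$. We have
\[
3.6\mu\log\Gamma_t\le3.6\mu\sqrt{\Gamma_t}\le\Gamma_t/2+6.5\mu^2,
\]
so $\Gamma_t\le\Lambda$. The proof of (a) used $\Lambda_t$ only as an upper bound on $\Gamma_t$. The lower bound on the objective is the definition of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:free}]
Assumption \ref{a:rho} holds because $\rho$ is unbounded. Inequality \eqref{energy} gives $F(\hat x_t)-F^*\le2r^2B_t/A_t=O(1/t)$.

Each $F_i$ has an affine minorant, and $\rho_t\ge\rho(1)>0$. By \eqref{bounded}, there is a constant $C$ such that $F^*-F(\hat x_k)\le C\rho_t$ for all $1\le k\le t$. Thus \eqref{g1} gives $\Gamma_t=O(t\,\Gamma_t^{1/3})$, that is, $\Gamma_t=O(t^{3/2})$. For large $t$ we therefore have $8\Gamma_t\le t^2$, and \eqref{c2} gives the bound on $\delta(\hat x_t)$.

Under the additional hypotheses, \eqref{g2} gives $\Gamma_t=O\big(\Gamma_t^{1/3}(1+\log\Gamma_t)\big)$ uniformly in $t$. Hence $\Gamma_t$ is bounded. Then \eqref{c2} gives $\delta(\hat x_t)=O(1/t)$, and $F^*-F(\hat x_t)\le Y\delta(\hat x_t)=O(1/t)$.
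\end{proof}

\section{}
\begin{proof}[Proof of Proposition \ref{p:lalm}]
Let $\eta=\eta_1+\eta_2$ and $a=(t+1)^{-2/3}$.

Suppose first that $\eta\le(t+1)^{1/3}$. Let $g_1(\theta)=-\theta/a$ on $[0,a]$ and $+\infty$ elsewhere, and let $g_2$ be the indicator function of $\{0\}$. Then $\theta^*=0$, $\Delta=1$ and $x_{2,k}=0$. The point $x_{1,k+1}$ is the projection onto $[0,a]$ of
\[
x_{1,k}+\big(1/a-z_{1,k}-\beta\tilde x_{1,k}\big)/\eta_1 .
\]
For $k<t$ we have $z_{1,k}+\beta\tilde x_{1,k}\le\beta ta$. Also, $1/a^2\ge\eta(t+1)\ge\beta t+\eta_1$. The displayed number is therefore at least $a$, and $\delta(\bar x_t)=a$.

Suppose next that $\eta>(t+1)^{1/3}$. Let $g_1(\theta)=g_2(\theta)=\frac a2|\theta-1|$, so that $\theta^*=1$ and $\Delta=0$. The coupling terms in \eqref{lalm} sum to zero over the two agents. Hence $\eta_1x_{1,k}+\eta_2x_{2,k}$ increases by at most $a$ per iteration, and
\[
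\eta_1\bar x_{1,t}+\eta_2\bar x_{2,t}\le a(t+1)/2<\eta/2.
\]
One of the two averages is below $1/2$, which gives $F(\bar x_t)-F^*\ge a/4$.
\end{proof}

Part (b) of Theorem \ref{t:lower} rests on the following variant of the construction in \cite{kmw}. Anonymity makes large girth unnecessary, which keeps the graph small. An \emph{unlabeled view} is a view from which the objectives are omitted.

\begin{lemma}\label{l:kmw}
Let $\kappa\ge1$ be an integer and $M=16(\kappa+1)$. There is a connected bipartite graph with at most $M^{3\kappa+2}$ edges, together with a set $R$ of vertices on one side, such that:
\begin{enumerate}
\item at most $|R|/15$ vertices lie outside $R$;
\item all vertices of $R$, and some vertex $v'$ adjacent to $R$, have the same unlabeled view $V_{\kappa-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build a rooted tree of clusters. The root has one child of each type $1,\dots,\kappa+1$. A cluster of type $s\le\kappa$ has one child of each of these types except $s+1$. A cluster of type $\kappa+1$ has no children. Truncate the tree at depth $\kappa+1$, and give each cluster at depth $h$ exactly $M^{2\kappa+1-h}$ vertices.

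Join each cluster of type $s$ to its parent by disjoint complete bipartite graphs that cover both clusters. Each of these has $M^s$ vertices in the parent and $M^{s-1}$ in the child. Keep one connected component, and let $R$ be its set of root vertices. Counting the edges between two clusters shows that, within the component, a child still has $1/M$ times as many vertices as its parent. The number of vertices outside $R$ is thus at most $|R|\sum_{h\ge1}((\kappa+1)/M)^h=|R|/15$. Each of them has at most $M^{\kappa+1}$ edges to its parent cluster, which gives the edge bound. Parity of depth gives the bipartition.

All vertices of a cluster $\omega$ have a common unlabeled view $V_h(\omega)$, obtained by running the recursion on the tree with the above multiplicities. The views $V_{\kappa-1}$ at depths $0$ and $1$ involve only degrees at depth at most $\kappa$. We may therefore compute them in the untruncated tree.

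In that tree, for each $j\in\{0,\dots,\kappa\}$, a root vertex has $M^j$ neighbors in the child of type $j+1$. A vertex of type $s\le\kappa$ has the same bundles of neighbors, except that the bundle $j=s$ leads to its parent. Write $\gamma_h$ for the view of the root, and regard views with a negative index as empty. We prove two claims by induction on $h$.

\emph{(i) For a non-root cluster $\omega$, the view $V_h(\omega)$ is determined by the type of $\omega$ and the view $V_{h-1}$ of its parent.}
For $h=0$, the type determines the degree. The view $V_{h+1}(\omega)$ is formed from the views $V_h$ of $\omega$, of its parent and of its children. By induction, those of the children are determined by their types and $V_{h-1}(\omega)$. A view contains all earlier views of the same vertex, so the induction hypothesis for $\omega$ completes the step.

\emph{(ii) If $\omega$ has type $s\le\kappa-h$ and its parent has view $\gamma_{h-1}$, then $V_h(\omega)=\gamma_h$.}
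For $h=0$, both degrees equal $\sum_{j=0}^\kappa M^j$. Now let $s\le\kappa-h-1$, and let the parent have view $\gamma_h$. By induction, $V_h(\omega)=\gamma_h$. By (i), for every $j\ne s$, the children of type $j+1$ of $\omega$ and of the root have equal views $V_h$. For $j=s$, the bundle of $\omega$ leads to its parent, whose view is $\gamma_h$. The corresponding bundle of the root leads to its child of type $s+1\le\kappa-h$, whose view is $\gamma_h$ by induction. Hence $V_{h+1}(\omega)=\gamma_{h+1}$.

Apply (ii) with $h=\kappa-1$, and take $v'$ in the root's child of type $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
(a) Let $D=8\lfloor(\log_2t)/16\rfloor$ and $\ell=\lceil8t/D\rceil$. Take the hypercube with corners $\{\pm1\}^D$, and replace each edge by a path of $\ell$ edges. For large $t$, the graph has $\ell D2^{D-1}\le t^2$ edges, and $t+\ell\le\ell D/4$. For each corner $v$, let
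\[
C_v=\{\theta\in\R^D:\ip\theta v\ge\sqrt D/2\}.
\]
For each corner $u$, define an instance $I_u$ as follows. Every corner $v$ within Hamming distance $D/4$ of $u$ holds the indicator function of $C_v$, and all other agents hold the zero function. The unit vector $u/\sqrt D$ lies in all these sets. Thus $I_u\in\mathcal P_t$, with $\Delta=0$.

Let $\delta^*$ be the largest disagreement of the method over the instances $I_u$. For an agent $i$, let $x_i$ be its output in $I_u$, where $u$ is any corner within distance $\ell$ of $i$. This does not depend on $u$, because in each such instance all corners within distance $t$ of $i$ hold their constraints. Since the objective at the output is finite, $x_v\in C_v$ for every corner $v$.

Let $v^s$ be $v$ with coordinate $s$ flipped. Following the path from $v$ to $v^s$ in $I_v$ gives $\norm{x_v-x_{v^s}}\le\ell\delta^*$. Averaging over the corners, as in the standard proof of the Poincar\'e inequality on the cube, we find
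\[
\frac{\sqrt D}2\le2^{-D}\sum_v\ip{x_v}v=\frac12\sum_{s=1}^D2^{-D}\sum_v(x_v-x_{v^s})_s\,v_s\le\frac{D\ell\delta^*}2 .
\]
Hence $\delta^*\ge1/(\ell\sqrt D)\ge\sqrt D/(8t+D)$, which proves (a).

(b) Let $\kappa=\lfloor\log t/(4\log\log t)\rfloor$ and $\ell=\lfloor t/\kappa\rfloor+1$. For large $t$ we have $M^{3\kappa+2}\le t$, $2\le\ell\le t$ and $\lfloor t/\ell\rfloor\le\kappa-1$. Take the graph of Lemma \ref{l:kmw}, and replace each edge by a path of $\ell$ edges. The result has at most $t^2$ edges.

In the instance $I_+$, the original vertices on the side of $R$ hold $-\theta/|R|$, and those on the other side hold $\theta/|R|$. All these functions are restricted to $[-1,1]$. The new vertices hold the zero function. The instance $I_-$ is obtained by reversing the signs. The minimizers are $1$ and $-1$, respectively. The side opposite to $R$ has at most $|R|/15$ original vertices, so $\Delta\le2/15$, and both instances lie in $\mathcal P_t$.

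Write $V^\circ$ for views in the graph before subdivision. We claim that the view $V_k$ of an original vertex $u$ is determined by $V^\circ_{\lfloor k/\ell\rfloor}(u)$. This follows by induction on $k$ together with a companion statement: the new vertex at distance $h$ from $u$, on the path from $u$ to $v$, has a view $V_k$ determined by $h$, $V^\circ_{\lfloor(k-h)/\ell\rfloor}(u)$ and $V^\circ_{\lfloor(k+h)/\ell\rfloor-1}(v)$. As before, negative indices denote empty views. Moreover, signs alternate along the original edges, so $V^\circ_h(u)$ is determined by the unlabeled view and the sign of $u$.

By Lemma \ref{l:kmw}, all vertices of $R$ therefore produce a common output $a_+$ in $I_+$ and a common output $a_-$ in $I_-$. For the same reason, $v'$ produces $a_-$ in $I_+$.

In $I_+$, the vertices of $R$ together exceed their minimum values by $1-a_+$, and no other agent is below its minimum value. Hence
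\[
\tfrac13\ge F(x)-F^*\ge1-a_+-\Delta,
\]
which gives $a_+\ge1/2$. The same argument in $I_-$ gives $a_-\le-1/2$. In $I_+$, the outputs thus change by at least $1$ along a path of $\ell$ edges from $R$ to $v'$. Therefore $\delta(x)\ge1/\ell\ge\kappa/(t+\kappa)$, which proves (b).
\end{proof}

\end{document}
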